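# On the exact simulation of the maximum of a Brownian bridge and its location

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye's theorem on the algorithm MAXLOCATION asserts that it generates the location and value of the maximum of a Brownian bridge from $0$ to $r$ exactly, in expected time bounded uniformly in $r$. One change of variable proves exactness and gives every rejection constant in closed form. It also shows that the time bound is false as printed: the expected time is infinite when $|r|<\sqrt2$. We replace the third case of the algorithm and prove the whole theorem for the repaired version. Used on its own, the replacement needs fewer than two iterations on average for every admissible input. We also give a formula for the joint law that requires no rejection.

KEYWORDS AND PHRASES. Brownian bridge. Location of the maximum. Exact simulation. Rejection constant. Cauchy–Schlömilch substitution.

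MATHEMATICS SUBJECT CLASSIFICATION: Primary 65C10. Secondary 60J65.

## Introduction

This note gives a short proof of Theorem 1 of Devroye (2009), with a necessary correction. That theorem concerns MAXLOCATION, a rejection algorithm with three cases for a Brownian bridge from $0$ to $r$ on $[0,1]$. It makes three assertions.

(i) Given the value of the maximum, the algorithm returns a location with the correct conditional law.

(ii) If the value is first generated from an exponential random variable by a standard formula, the resulting pair has the correct joint law.

(iii) The expected number of iterations, averaged over the value of the maximum, is bounded uniformly in $r$.

We prove (i) and (ii) as stated. Assertion (iii) is false for the printed algorithm, whose third case makes the expectation infinite for $|r|<\sqrt2$. The original argument bounds the mean acceptance probability from below, whereas (iii) requires an upper bound on the mean of its reciprocal. We prove (iii) after replacing the third case. If the replacement is used for all inputs, the bound holds even without averaging over the maximum.

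Uniformly fast generators for this law are already known. Beskos, Papaspiliopoulos and Roberts (2006, Proposition 2) write the odds of the location as a mixture of an inverse Gaussian and a reciprocal inverse Gaussian variable. Each component can then be generated by the two-root method of Michael, Schucany and Haas (1976). This route needs no rejection, and it is the one followed recently by Mount and Fatkullin (2026). Ribeiro and Webber (2003) meet the same density in the inverse Gaussian bridge and apply the two-root method to it directly. Alabert and Caballero (2018) use rejection from a uniform density.

Our variable $t$ is the square root of the odds used by Beskos, Papaspiliopoulos and Roberts. The map $t\mapsto at-b/t$ is the classical Cauchy–Schlömilch substitution, whose square underlies the two-root method. The simplification comes from leaving it unsquared. It is then one-to-one, and the preimage of a single normal variable is close enough to the target for rejection. There are no mixture weights to compute, no roots to choose between, and no facts about inverse Gaussian laws to import. The same substitution replaces the separate estimates in Devroye's proof by exact formulas.

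After fixing notation, we state and prove the theorem. The last section, which the proof does not use, gives a closed formula for the joint law.

## Notation

Let $B_r$ be the Brownian bridge on $[0,1]$ from $0$ to $r\in\mathbb R$. Its maximum is $M_r$, attained at time $X_r$. The letters $N,E,U$ stand for independent standard normal, standard exponential and uniform $[0,1]$ random variables, drawn afresh in each iteration of a loop. The density of $N$ is $\phi$, and $\stackrel{\mathcal L}{=}$ denotes equality in distribution. Arithmetic, elementary functions and uniform variates are exact and have unit cost, so every iteration below takes constant time.

For a possible value $m>\max(r,0)$ of the maximum, we write
$$a=m,\qquad b=m-r.$$
Thus $a,b>0$ are the heights of the maximum above the two endpoints.

## Brownian bridge: The location given the maximum

Like Devroye, we start from the classical joint density of $(X_r,M_r)$ (Shepp, 1979; Karatzas and Shreve, 1998, section 2.8). It is
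$$\sqrt{2/\pi}\;e^{r^2/2}\,ab\,f(x),\qquad 0<x<1,\quad m>\max(r,0),\tag{1}$$
where
$$f(x)=\frac{1}{(x(1-x))^{3/2}}\exp\left(-\frac{a^2}{2x}-\frac{b^2}{2(1-x)}\right).\tag{2}$$
No other fact about Brownian motion is needed.

We also use the rejection principle (see Devroye, 1986). Suppose that a candidate $Z$ with density $q$ is accepted when $U\le p(Z)$, where $0\le p\le1$. Then the output has density proportional to $qp$. The expected number of iterations, or rejection constant, is $1/\int qp$.

Cases I–III below are Devroye's, with the tests solved for $U$. Case IV is the replacement.

ALGORITHM MAXLOCATION, WITH AN ADDED CASE

```
Case I (a ≥ √2)
   Repeat Y ← 1 + b²/N²
   Until  U ≤ Y exp(−a²(Y−1)/2)
   Return X ← 1/Y

Case II (b ≥ √2)
   Repeat Y ← 1 + a²/N²
   Until  U ≤ Y exp(−b²(Y−1)/2)
   Return X ← 1 − 1/Y

Case III (a ≤ √2, b ≤ √2)
   Repeat X ← beta(1/2,1/2)
   Until  U ≤ (e²a²b²/4) √(X(1−X)) f(X)
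   Return X

Case IV (any a, b > 0)
   Repeat T ← (N + √(N² + 4ab))/(2a)
   Until  U ≤ min(a,b) (1 + T²)/(b + aT²)
   Return X ← 1/(1 + T²)
```

The *original* algorithm uses Cases I, II and III. The *repaired* algorithm runs Case IV in place of Case III. Where ranges overlap, any applicable case may be chosen. Let $R(m,r)$ be the rejection constant of the case that is run.

THEOREM 1. *Let $r\in\mathbb R$.*

*(i) For $m>\max(r,0)$, each case, within its range, returns $X$ with density proportional to (2). The rejection constants are*
$$R_{\rm I}=\frac{a\,e^{ab}}{a+b},\quad R_{\rm II}=\frac{b\,e^{ab}}{a+b},\quad R_{\rm III}=\frac{\sqrt{8\pi}\,e^{(a+b)^2/2-2}}{ab(a+b)},\quad R_{\rm IV}=\frac{2\max(a,b)}{a+b}.$$

*(ii) If the input is $m=\frac12\big(r+\sqrt{r^2+2E}\big)$, then $(X,m)\stackrel{\mathcal L}{=}(X_r,M_r)$.*

*(iii) The repaired algorithm satisfies $\sup_r\mathbb E\{R(M_r,r)\}\le5/2$. If Case IV is used throughout, then $R(m,r)<2$ for all $r$ and all $m>\max(r,0)$.*

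PROOF. Put $x=1/(1+t^2)$ with $t>0$. Then
$$\frac{a^2}{x}+\frac{b^2}{1-x}=(a+b)^2+\Big(at-\frac bt\Big)^2,\qquad \frac{|dx|}{(x(1-x))^{3/2}}=2\Big(1+\frac1{t^2}\Big)dt,$$
and hence
$$f(x)\,|dx|=\sqrt{8\pi}\,e^{-(a+b)^2/2}\,g(t)\,dt,\qquad g(t)\stackrel{\rm def}{=}\Big(1+\frac1{t^2}\Big)\phi\Big(at-\frac bt\Big).\tag{3}$$
So $1/(1+T^2)$ has density proportional to $f$ whenever $T$ has density proportional to $g$.

The map $t\mapsto at-b/t$ increases from $-\infty$ to $\infty$ on $(0,\infty)$. The positive solution of $aT-b/T=N$, which is the candidate in Case IV, therefore has density
$$q(t)=a\,\phi\Big(at-\frac bt\Big)+\frac b{t^2}\,\phi\Big(at-\frac bt\Big).$$
The substitution $t\mapsto b/(at)$ exchanges the integrals of these two terms, so each equals $1/2$. Consequently,
$$\int_0^\infty g(t)\,dt=\frac1{2a}+\frac1{2b}=\frac{a+b}{2ab},\qquad \int_0^1f(x)\,dx=\sqrt{2\pi}\,\frac{a+b}{ab}\,e^{-(a+b)^2/2}.\tag{4}$$

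For (i), we multiply each candidate density by its acceptance threshold.

*Case IV.* The threshold is at most one because $b+at^2\ge\min(a,b)(1+t^2)$. Its product with $q(t)$ is $\min(a,b)\,g(t)$.

*Case I.* Here $Y=1+T^2$, where $T=b/|N|$ has density $2bt^{-2}\phi(b/t)$. The threshold is $(1+t^2)e^{-a^2t^2/2}$, which is at most one because $a^2\ge2$. The product is $2be^{-ab}g(t)$.

*Case II.* This is Case I after exchanging $a$ with $b$ and $x$ with $1-x$, which leaves (2) unchanged.

*Case III.* The threshold is $ue^{1-u}\cdot ve^{1-v}\le1$, where $u=a^2/(2x)$ and $v=b^2/(2(1-x))$. Its product with the beta density $1/\big(\pi\sqrt{x(1-x)}\big)$ is $e^2a^2b^2f(x)/(4\pi)$.

Every product is a constant multiple of the target, and (4) gives its integral. This proves (i).

For (ii), integrate (1) over $x$ using (4). Since $(a+b)^2-r^2=4ab$, the density of $M_r$ is
$$2(a+b)e^{-2ab}=-\frac{d}{dm}\,e^{-2m(m-r)},\qquad m>\max(r,0).$$
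Thus $2M_r(M_r-r)\stackrel{\mathcal L}{=}E$, so the input in (ii) has the law of $M_r$. By (1) and (i), the output has the correct conditional law.

For (iii), we always have $R_{\rm IV}<2$. With the input of (ii), $ab=E/2$, so $R_{\rm I},R_{\rm II}\le e^{E/2}$. For the repaired algorithm, it follows that
$$\mathbb E\{R(M_r,r)\}\le\mathbb E\big\{\max\big(2,e^{E/2}\big)\big\}=2+\int_2^\infty\frac{dy}{y^2}=\frac52.\qquad\square$$

## Brownian bridge: The cost of the original algorithm

The exact constants show why the repair is needed, and what remains true without it.

PROPOSITION. *For the original algorithm, $\mathbb E\{R(M_r,r)\}$ is at most $2$ if $|r|\ge\sqrt2$, and is infinite if $|r|<\sqrt2$. Nevertheless, $\inf_r\mathbb E\{1/R(M_r,r)\}>0$.*

PROOF. Take $m$ as in Theorem 1(ii), so that
$$ab=\frac E2,\qquad \max(a,b)=\frac{|r|+\sqrt{r^2+2E}}2>|r|.$$
If $|r|\ge\sqrt2$, Case III never applies, and the mean is at most $\mathbb E\{e^{E/2}\}=2$.

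If $|r|<\sqrt2$, only Case III applies when $E<4-2\sqrt2\,|r|$. There $a+b\le\sqrt8$, so $R_{\rm III}\ge2\sqrt\pi/(e^2E)$. Hence
$$\mathbb E\{R(M_r,r)\}\ge\frac{2\sqrt\pi}{e^2}\int_0^{4-2\sqrt2|r|}\frac{e^{-y}}{y}\,dy=\infty.$$

Finally, consider the event $1\le E\le2$, whose probability does not depend on $r$. On it, $R_{\rm I},R_{\rm II}\le e$. If Case III applies, then $ab\ge1/2$ and $\sqrt2\le a+b\le\sqrt8$, so $R_{\rm III}\le4\sqrt\pi\,e^2$. This gives the last claim. $\square$

## Brownian bridge: A formula for the joint law

If the value of the maximum is not prescribed, the pair can be generated directly. For $r=0$, Devroye (2009) obtains
$$(X_0,M_0)\stackrel{\mathcal L}{=}\Big(U,\sqrt{U(1-U)(N^2+2E)}\Big).$$
A rotation extends this identity to every endpoint. We are not aware of an earlier statement of the extension. Write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$.

THEOREM 2. *For $r\in\mathbb R$, set*
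$$S=\sqrt{N^2+2E},\quad V=\sqrt{r_+^2+(1-U)S^2},\quad W=\sqrt{r_-^2+US^2},\quad C=\frac{rV+SW}{r^2+S^2}.$$
*Then $(X_r,M_r)\stackrel{\mathcal L}{=}(C^2,\,CV)$.*

PROOF. In (1), put $x=\cos^2\theta$ with $0<\theta<\pi/2$, and let $v=a/\cos\theta$ and $w=b/\sin\theta$. Then $r=v\cos\theta-w\sin\theta$. Define
$$s=v\sin\theta+w\cos\theta=m\tan\theta+(m-r)\cot\theta.$$
Since $(r,s)$ is a rotation of $(v,w)$,
$$v=r\cos\theta+s\sin\theta,\qquad w=s\cos\theta-r\sin\theta,\qquad v^2+w^2=r^2+s^2.\tag{5}$$

The condition $m>\max(r,0)$ means $v,w>0$, which forces $s>0$. For fixed $s>0$, it confines $\theta$ to $(0,\arctan(s/r))$ if $r>0$, and to $(\arctan(|r|/s),\pi/2)$ if $r\le0$. On this interval $\partial w/\partial\theta=-v<0$, and $w^2$ decreases from $r_-^2+s^2$ to $r_-^2$. With $u=(w^2-r_-^2)/s^2$, the map $(x,m)\mapsto(u,s)$ is therefore a bijection onto $(0,1)\times(0,\infty)$.

We have $\partial s/\partial m=1/(\sin\theta\cos\theta)$ at fixed $\theta$, and $|\partial u/\partial\theta|=2vw/s^2$ at fixed $s$. Thus
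$$dx\,dm=2\sin^2\theta\cos^2\theta\;d\theta\,ds=\frac{s^2\sin^2\theta\cos^2\theta}{vw}\;du\,ds.$$
By (5), the density (1) equals $\sqrt{2/\pi}\,vw\,e^{-s^2/2}/(\sin^2\theta\cos^2\theta)$. Hence $(u,s)$ has density $\sqrt{2/\pi}\,s^2e^{-s^2/2}$. This is the density of $(U,S)$, because $S^2$ is chi-square with three degrees of freedom.

To invert the map, note that $w^2=r_-^2+us^2$. Then (5) gives $v^2=r_+^2+(1-u)s^2$ and $\cos\theta=(rv+sw)/(r^2+s^2)$. Finally, $x=\cos^2\theta$ and $m=v\cos\theta$. $\square$
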